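# A maximum principle proof of convergence for partial likelihood averaging

Claude

*Autonomous unpublished manuscript*

**Abstract— We give a short proof of the convergence theorem of Paritosh, Atanasov and Martínez for partial likelihood averaging, in which each sensor stores only part of a finite hypothesis set. The setting is theirs. Each hypothesis is tracked by a fixed connected group using doubly stochastic weights with positive diagonal, priors are positive, and each sensor has i.i.d. observations with bounded log-likelihoods. Almost surely, every hypothesis that does not minimize the group-averaged cross-entropy loses its mass at an exact exponential rate. Agreement follows from one inequality between upper limits of pairwise differences. The proof uses no matrix powers, eigenvalues or contraction estimates, and it cites only the strong law of large numbers. Two examples show that the minimizers need not include the data-generating hypothesis, and that tied minimizers need not have limiting probabilities.**

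## I. Introduction

In cooperative estimation, sensors combine private measurements with the estimates of their neighbors to select a hypothesis. Paritosh, Atanasov and Martínez [1] reduce the cost of this task by giving each sensor only some of the hypotheses and postponing normalization to the end. Their main result, in Section VI of [1], is that suboptimal hypotheses are still rejected almost surely. This note proves that result by a simpler argument.

*Literature review:* Geometric averaging over a full hypothesis set was analyzed by Nedić, Olshevsky and Uribe [2] and by Lalitha, Javidi and Sarwate [3]. A textbook treatment is [4, Ch. 5]. The proofs we know control the network in one of two ways.

The first expands the log-estimates as a sum $\sum_s A^{t-s}\ell_s$, where $A$ is the weight matrix and $\ell_s$ is the vector of log-likelihoods. It then invokes a convergence theorem for matrix powers or products, and shows that replacing them by their limit costs $o(t)$. This is the route of [1]–[3], and a particularly brief version appears in [5, Sec. 3.1].

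The second separates the network mean from the disagreement, as is customary in distributed optimization [6]. It establishes a strict contraction of the disagreement, through a spectral gap or a Dobrushin coefficient, and sums a geometric series. See [7] for a recent use of Dobrushin contraction in averaging dynamics. Both routes need a mixing theorem or estimate, followed by a bound on accumulated errors.

Our ingredients are classical. The split into mean and disagreement is the one just described. Following two agents with product weights is Doeblin's independent coupling [8]. Taking upper limits first and then applying a maximum principle resembles the method of Barles and Souganidis [9]. It is also known that consensus survives vanishing disturbances (see [10] for continuous time), so we claim no novelty for the statement of Lemma 1. We have not seen the theorem proved by the combination below.

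*Statement of Contributions:* Under the assumptions of [1], listed in Section III, we prove the convergence theorem with neither the mixing step nor the accumulation step. After division by time, a new observation is a vanishing perturbation. The upper limits of the pairwise disagreements are therefore at most their own weighted averages. Their maximum then spreads along a path until it reaches an agent's disagreement with itself, which is zero. This takes a few lines and requires no constant to be estimated.

The conclusion covers every agent, including those that track no optimal hypothesis. Here "optimal" means minimizing the objective $C$ of [1], as Eqn. (19) of that paper requires. Section IV shows that it cannot in general mean "data-generating".

## II. Problem Formulation

A finite set of agents $\mathcal N$ communicates over an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$. The hypothesis set $\Theta$ has $m<\infty$ elements. Agent $i$ tracks a subset $\Theta_i\subseteq\Theta$, and we write

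$$\mathcal V(\theta)=\{i:\theta\in\Theta_i\},\qquad n_\theta=|\mathcal V(\theta)|.$$

The assignment is given. We do not consider how to optimize it.

Agent $i$ receives observations $z_{i,1},z_{i,2},\dots$, which are i.i.d. with density $f_i$. Observations of different agents may be dependent. For each $\theta\in\Theta_i$, the agent has a model density $\mathrm{pz}_i(\cdot\mid\theta)$, and we set

$$\ell_{i,t}(\theta)=\log \mathrm{pz}_i(z_{i,t}\mid\theta).$$

The objective is the cross-entropy averaged over the group that tracks $\theta$:

$$C(\theta)=-\frac1{n_\theta}\sum_{i\in\mathcal V(\theta)}\mathbb E\,\ell_{i,1}(\theta).\tag{1}$$

When the entropies $\mathrm H(f_i)$ are finite, this is the expression used in [1],

$$C(\theta)=\frac1{n_\theta}\sum_{i\in\mathcal V(\theta)}\Big(\mathrm{D_{KL}}\big(f_i\,\|\,\mathrm{pz}_i(\cdot\mid\theta)\big)+\mathrm H(f_i)\Big).\tag{2}$$

Let $C^*=\min_\theta C(\theta)$ and $\Theta^*=\{\theta:C(\theta)=C^*\}$.

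## III. Averaging on Partial Hypothesis Sets

### A. The algorithm

Each hypothesis has a weight matrix $A(\theta)$ indexed by $\mathcal V(\theta)$. Starting from its prior $\mu_{i,0}$, agent $i$ computes

$$\mu_{i,t+1}(\theta)=\mathrm{pz}_i(z_{i,t+1}\mid\theta)\prod_{j\in\mathcal V(\theta)}\mu_{j,t}(\theta)^{A(\theta)_{ij}},\qquad\theta\in\Theta_i.\tag{3}$$

To report probabilities at time $t$, it obtains each missing value from an agent that holds it. Let $\sigma(i,t,\theta)$ be any member of $\mathcal V(\theta)$, equal to $i$ when $\theta\in\Theta_i$. Then

$$Z_{i,t}=\sum_{\theta\in\Theta}\mu_{\sigma(i,t,\theta),t}(\theta),\qquad p_{i,t}(\theta)=\frac{\mu_{\sigma(i,t,\theta),t}(\theta)}{Z_{i,t}}.\tag{4}$$

This is Algorithm 1 of [1], with observations indexed from time 1 and the output extended to all of $\Theta$.

### B. Assumptions and convergence theorem

The following are Assumptions 1–4 of [1]. The first includes the weights specified in Section III-C of that paper.

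**Assumption 1** (Static network). The graph and the weights are fixed. Each $\mathcal V(\theta)$ induces a connected subgraph. The matrix $A(\theta)$ is doubly stochastic, and $A(\theta)_{ij}>0$ exactly when $i=j$ or $(i,j)\in\mathcal E$.

**Assumption 2** (Coverage). Every $\mathcal V(\theta)$ is nonempty.

**Assumption 3** (Positive priors). We have $\mu_{i,0}(\theta)>0$ for all $i$ and all $\theta\in\Theta_i$.

**Assumption 4** (Bounded likelihoods). There is $\alpha>0$ such that $\alpha\le\mathrm{pz}_i(z\mid\theta)\le1$ whenever $\theta\in\Theta_i$ and $f_i(z)>0$.

**Theorem 1.** *Under Assumptions 1–4, with probability one, the following limits hold for every $\theta\in\Theta$:*

$$\frac1t\log\mu_{i,t}(\theta)\to-C(\theta)\qquad\text{for all } i\in\mathcal V(\theta),\tag{5}$$

$$\frac1t\log Z_{i,t}\to-C^*,\qquad\frac1t\log p_{i,t}(\theta)\to C^*-C(\theta)\qquad\text{for all } i\in\mathcal N.\tag{6}$$

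*In particular, $p_{i,t}(\theta)\to0$ exponentially fast for $\theta\notin\Theta^*$, and every agent's mass on $\Theta^*$ tends to one. If $\Theta^*$ is a singleton, all agents converge to the point mass on it.*

The limit (5) is Eqn. (16) of [1]. Taking $\mu_{i,0}\equiv1$ gives Lemma 1 of [1], whose constant is $-C(\theta)$ (it is printed there as positive). Subtracting two instances of (6) gives the log-ratio limits (18)–(19) of [1].

## IV. Examples on the Optimal Set

Section II of [1] also describes $\Theta^*$ as the set of parameters generating the data, and it asks for a limiting distribution on that set. Assumptions 1–4 guarantee neither property.

Both examples have two linked agents and $\Theta=\{a,b\}$. The observations are binary. To obtain Lebesgue densities with the same values, replace each symbol $z$ by a uniform point of $[z,z+1)$.

**Example 1** (The true hypothesis can be rejected). Let $\mathcal V(a)=\{1,2\}$, with equal weights, and let $\mathcal V(b)=\{2\}$. Agent 1 observes a fair coin, and this is its model under $a$. Agent 2 always observes $0$, and its models satisfy $\mathrm{pz}_2(0\mid a)=1$ and $\mathrm{pz}_2(0\mid b)=3/4$. Only $a$ generates the data, but

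$$C(a)=\log\sqrt2>\log(4/3)=C(b).$$

Theorem 1 therefore gives $p_{i,t}(a)\to0$ for both agents.

The cause is the entropy term in (2), which is averaged over different groups for different hypotheses. Suppose that this average is finite and the same for all $\theta$, and that some hypothesis generates the data. Then (2) shows that $\Theta^*$ consists exactly of the hypotheses whose models are correct for every agent tracking them.

**Example 2** (Ties can prevent a limit). Let $\mathcal V(a)=\{1\}$ and $\mathcal V(b)=\{2\}$. The agents observe independent Bernoulli$(1/3)$ sequences and both models are correct, so $\Theta^*=\{a,b\}$. The process $\log\big(p_{1,t}(a)/p_{1,t}(b)\big)$ is a symmetric random walk with steps $0$ and $\pm\log2$, of probabilities $5/9$, $2/9$ and $2/9$. It is almost surely unbounded in both directions, so $p_{1,t}(a)$ has no limit.

## V. Proof of Asymptotic Convergence

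We use one external result, the strong law of large numbers [11, Thm. 2.4.1]: if $X_1,X_2,\dots$ are i.i.d. and $\mathbb E|X_1|<\infty$, then $t^{-1}\sum_{s\le t}X_s\to\mathbb EX_1$ almost surely. For a single agent, (5) is exactly this law applied to the log-likelihoods. Everything concerning the network is proved below.

### A. Agreement

**Lemma 1.** *Let $A$ be a finite row-stochastic matrix with positive diagonal, in which every index can reach every other along positive entries. If the vectors $y_t$ are bounded and $y_{t+1}-Ay_t\to0$, then $y_{i,t}-y_{j,t}\to0$ for all $i,j$.*

*Proof.* Put $d_{ij}=\limsup_t|y_{i,t}-y_{j,t}|$ and $D=\max_{i,j}d_{ij}<\infty$. Since the rows of $A$ sum to one,

$$y_{i,t+1}-y_{j,t+1}=\sum_{k,l}A_{ik}A_{jl}\,(y_{k,t}-y_{l,t})+o(1).$$

Taking absolute values and upper limits gives

$$d_{ij}\le\sum_{k,l}A_{ik}A_{jl}\,d_{kl}.\tag{7}$$

The right side is a weighted average of numbers at most $D$. Hence, if $d_{ij}=D$, then $d_{kl}=D$ whenever $A_{ik}A_{jl}>0$. As $A_{jj}>0$, this includes $d_{kj}=D$ whenever $A_{ik}>0$. Start from a maximizing pair $(i,j)$ and move the first index along a path to $j$. This yields $D=d_{jj}=0$. □

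### B. Proof of Theorem 1

Fix $\theta$ and omit it from the notation. The vector $q_t=(\log\mu_{i,t})_{i\in\mathcal V(\theta)}$ satisfies

$$q_{t+1}=Aq_t+\ell_{t+1},\tag{8}$$

where almost surely $\|\ell_t\|_\infty\le L:=\log(1/\alpha)$ for all $t$. Averaging does not increase the maximum norm, so $\|q_t\|_\infty\le\|q_0\|_\infty+tL$. Thus $y_t=q_t/t$ is bounded, and

$$y_{t+1}-Ay_t=\frac{\ell_{t+1}-y_{t+1}}{t}\to0.$$

By Lemma 1, the differences between the coordinates of $y_t$ tend to zero.

The columns of $A$ also sum to one. Summing (8) over the agents and applying the strong law to each agent gives

$$\frac1{n_\theta}\sum_i y_{i,t}=\frac1{n_\theta}\sum_i\frac1t\Big(q_{i,0}+\sum_{s=1}^t\ell_{i,s}\Big)\to-C(\theta)\quad\text{a.s.}$$

Every coordinate has the same limit as this mean, which proves (5). There are finitely many pairs $(i,\theta)$, so all these limits hold on one event of probability one.

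Finally, $Z_{i,t}$ lies between its largest summand and $m$ times that summand. By (5), $t^{-1}\log Z_{i,t}\to\max_\theta(-C(\theta))=-C^*$, for any choice of $\sigma$. Substituting in (4) proves (6), and the remaining assertions follow because $\Theta$ is finite. □

### C. Two relaxations

**Remark 1** (Unbounded log-likelihoods). Assumption 4 can be replaced by $\mathbb E|\ell_{i,1}(\theta)|<\infty$ for all $i$ and $\theta\in\Theta_i$. The bound $L$ was used only to obtain $q_t=O(t)$ and $\ell_t=o(t)$. The first still holds almost surely, by the strong law and

$$\|q_t\|_\infty\le\|q_0\|_\infty+\sum_{s\le t}\sum_i|\ell_{i,s}|.$$

For the second, $\ell_{i,t}$ is the increment of the partial sums $S_t=\sum_{s\le t}\ell_{i,s}$, and $S_t/t$ converges to a finite limit. This covers Gaussian data with nondegenerate Gaussian models. Such models are used in the simulations of [1], although they violate Assumption 4.

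**Remark 2** (Zero self-weights). The positive diagonal can be dropped if, for each $\theta$, some power $A^r$ has only positive entries. There are then walks of length $r$ from $i$ to $j$ and from $j$ to $j$. In Lemma 1, move the two indices along these walks simultaneously to reach $d_{jj}$. Theorem 1 thus holds for all doubly stochastic weights satisfying $A^t\to\mathbf 1\mathbf 1^\top/n_\theta$, which is the ergodicity property invoked in [1].

## VI. Conclusion

Under Assumptions 1–4, convergence of partial likelihood averaging follows from the strong law for the network mean and the maximum principle applied to (7). The argument identifies the exact rejection exponents without any mixing estimate. It is purely asymptotic, so it does not replace the finite-time bounds of [2] or the large deviation analysis of [3].

## References

[1] P. Paritosh, N. Atanasov, and S. Martínez. Hypothesis assignment and partial likelihood averaging for cooperative estimation. In *IEEE Conference on Decision and Control*, 2019.

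[2] A. Nedić, A. Olshevsky, and C. A. Uribe. Fast convergence rates for distributed non-Bayesian learning. *IEEE Transactions on Automatic Control*, 62(11):5538–5553, 2017.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate. Social learning and distributed hypothesis testing. *IEEE Transactions on Information Theory*, 64(9):6161–6179, 2018.

[4] V. Matta, V. Bordignon, and A. H. Sayed. *Social Learning: Opinion Formation and Decision-Making over Graphs*. Now Publishers, 2025.

[5] M. A. Rahimian and A. Jadbabaie. Learning without recall: A case for log-linear learning. *arXiv:1509.08990*, 2015.

[6] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1):48–61, 2009.

[7] I. Popescu and T. Vaidya. Rank-one fluctuations in averaging-learning dynamics. *arXiv:2607.18690*, 2026.

[8] W. Doeblin. Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états. *Revue Mathématique de l'Union Interbalkanique*, 2:77–105, 1938.

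[9] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4(3):271–283, 1991.

[10] G. Shi and K. H. Johansson. Multi-agent robust consensus: Convergence analysis and application. *arXiv:1108.3226*, 2011.

[11] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.
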